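# Certified Capacity of Two Layer Sorting Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz network is certified by multiplying the norms of its weight matrices. With the FullSort activation and three layers, this certificate costs nothing in expressive power. We ask how much a single sort can certify when its width is unlimited. In dimension $n\ge3$, we prove that one sorted output can realize all labelings of $\gamma^{-(n+1)/2+o(1)}$ points with certified margin $\gamma$, and no more. An arbitrary second layer raises the exponent by at most $1/2$, whereas a third layer raises it to $n$. Consequently no finite certificate makes two layer FullSort networks universal: there is a $1$-Lipschitz function whose $\epsilon$-approximations need certificates as large as $\epsilon^{-(n-2)/(n+2)+o(1)}$ along a sequence $\epsilon\to0$.

## 1 Introduction

A classifier that changes slowly is hard to fool. If it is known to be $1$-Lipschitz and its output at some input is $\gamma$, then no perturbation smaller than $\gamma$ changes its decision. In practice this knowledge comes from the product of the norms of the weight matrices, which we call the *certificate*.

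Cohen, Huster and Cohen [1] proved that three layer FullSort networks with certificate $1$ are Universal Lipschitz Approximators (ULAs), and gave evidence that two layer networks are not. Yet two layers did well in their experiments. On their spiral data, the certificate exceeded the largest observed gradient by a factor of $1.41$ for two layer FullSort, against $1.20$ for a three layer GroupSort network. Perhaps dropping a layer costs only a constant factor. No single piecewise linear target can refute this, since each one is a two layer network with some finite certificate.

We therefore ask a counting question. *How many points of $[0,1]^n$ can one sort of unlimited width label in every possible way, with certified margin $\gamma$?* For $n\ge3$ we obtain the following exponents of $1/\gamma$. The last row follows from [1].

| Network with certificate $1$ | Exponent |
|---|---|
| Two layers, one-hot second layer | exactly $(n+1)/2$ |
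| Two layers, arbitrary second layer | between $(n+1)/2$ and $(n+2)/2$ |
| Three layers | $n$ |

So the second sort is worth about half of the dimension, and no constant factor can replace it.

The paper is organized as follows:

- Section 2: Earlier work and the ideas we borrow
- Section 3: Definitions, and a large set that one sort can label freely
- Section 4: A lower bound for incidences between ordered points and hyperplanes
- Section 5: A proof that few linear constraints balance all hyperplanes at once
- Section 6: The capacity bounds and their consequence for approximation

## 2 Related Work

Huster, Chiang and Chadha [2] showed that norm-constrained ReLU networks are not ULAs. Anil, Lucas and Grosse [3] restored universality with sorting and unbounded depth, and [1] reduced the depth to three. Approximation rates appear in [4, 5]. Lower bounds for shallow networks that sort in pairs appear in [5, 6]. These use the small group size and do not apply to FullSort.

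The usual capacity bounds do not answer our question either. Bounds for the median of $k$ functions grow with $k$ [7]. The maximum of affine functions is convex, so Bronshtein's entropy bound [8] covers it at any width, but the other sorted outputs need not be convex. Alon, Gonen, Hazan and Moran [9] use discrepancy to bound the sets shattered by votes that are won by a fixed fraction of the ballots. A median is also a vote, but it can be won by one ballot out of exponentially many.

Section 4 adapts the planar incidence theorem of A. Cohen, Pohoata and Zakharov [10] to the ordered, higher dimensional form that we need. The boxes, the branching function and the plan of that proof are theirs. The high-low method goes back to Roth and to Guth, Solomon and Wang [11]. Our main new step is Section 5, which connects incidences to arbitrary votes. Gaussian vectors in constrained subspaces are familiar from discrepancy theory [12]. Our lower bound combines tangents to parabolas, as in [13], with the standard conversion of a decision list into a weighted vote.

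## 3 Certified Capacity

### 3.1 Definitions

The dimension is fixed throughout. The constants $C,c>0$ and all asymptotic notation may depend on it. Lipschitz constants of functions on $[0,1]^n$ refer to the $L_\infty$ norm, and $|\cdot|$ is the Euclidean norm.

**Definition 1.** A two layer FullSort network is a function
$$f(x)=W_1\,\mathrm{FullSort}(W_0x+B_0)+B_1$$
from $[0,1]^n$ to $\mathbb R$, of any width. Its *certificate* is $\|W_1\|_\infty\|W_0\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum. Let $\mathcal N_n$ be the set of networks with certificate at most $1$. Let $\mathcal Q_n\subset\mathcal N_n$ consist of those with one-hot $W_1$.

Call an affine function $g$ *admissible* if $\|\nabla g\|_1\le1$. Padding with large and small constants shows that $\mathcal Q_n$ is the set of medians of an odd number of admissible functions. It contains the constants and is closed under negation and under adding constants. After rescaling the two layers, every member of $\mathcal N_n$ is a convex combination of members of $\mathcal Q_n$.

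**Definition 2.** A class $\mathcal F$ *$\gamma$-shatters* $x_1,\dots,x_N$ if for every $y\in\{\pm1\}^N$ some $f\in\mathcal F$ has $y_if(x_i)\ge\gamma$ for all $i$. The largest such $N$ is $\mathrm{cap}_\gamma(\mathcal F)$. The fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal F)$ is defined in the same way with $y_i(f(x_i)-r_i)\ge\gamma$, where the levels $r_i$ may be chosen along with the points.

We will use the following result of Mendelson and Vershynin [14, Theorem 1].

**Lemma 1 (Covering numbers).** *Let $\mathcal F$ be a class of functions bounded by $1$, let $\mu$ be a probability measure, and let $0<\epsilon<1$. Then $\mathcal F$ is covered by at most $(2/\epsilon)^{C\,\mathrm{fat}_{c\epsilon}(\mathcal F)}$ balls of radius $\epsilon$ in $L_2(\mu)$, where $C$ and $c$ are absolute constants.*

### 3.2 What One Sort Can Do

**Theorem 1 (A large shattered set).** *For $n\ge2$ and small $\gamma$, we have $\mathrm{cap}_\gamma(\mathcal Q_n)\ge c\gamma^{-(n+1)/2}$.*

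*Proof.* Let $k=\lfloor(6n\gamma)^{-1/2}\rfloor$. For $x\in\{1,\dots,k\}^{n-1}$ and $h\in\{1,\dots,k^2\}$, put
$$z(x,h)=\Big(\frac xk,\ \frac{|x|^2+h}{nk^2}\Big),\qquad g_{x,h}(X,T)=\frac{nk^2T-2k\,x\cdot X+|x|^2-h}{3nk^2}.$$
The function $g_{x,h}$ is admissible, and its value at $z(x',h')$ is $(|x-x'|^2+h'-h)/(3nk^2)$. List these $N=k^{n+1}$ points and functions by increasing $h$. Then $g_j(z_j)=0$, and $g_j(z_i)\ge2\gamma$ for $i>j$.

Given labels $y$, take $2^{N-j}$ copies of each of $y_j\gamma+g_j$ and $y_j\gamma-g_j$, and one copy of $0$. This makes $2^{N+1}-1$ functions. At $z_i$, both functions of pair $i$ have the correct sign with margin $\gamma$, and so does one function of each earlier pair. The number of correct functions is at least
$$2\cdot2^{N-i}+\sum_{j<i}2^{N-j}=2^N.$$
This is a majority, so the median is correct with margin $\gamma$. ∎

## 4 Ordered Incidences

In Theorem 1, each point has a hyperplane through it that misses all later points. This section shows that a sufficiently well spread configuration cannot behave in this way, even approximately.

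We work in $\mathbb R^d\times\mathbb R$ and put $s_0=(d+2)/2$. All scales are powers of two, and dyadic cubes are half open. A *plane* is a function $\ell(x)=\xi\cdot x+\beta$ with $(\xi,\beta)\in[0,1)^{d+1}$, identified with its graph. A *flag* is a pair $(x,\ell)$ with $x\in[0,1)^d$, and its point is $(x,\ell(x))$.

**Definition 3.** For scales $u,v\le1$, a *$(u,v)$-box* is the set of flags with $x\in Q$, $\xi\in\Xi$ and $\ell(x_Q)\in I$. Here $Q$ and $\Xi$ are dyadic cubes of sides $u$ and $v$ with lowest corners $x_Q$ and $\xi_\Xi$, and $I$ is a dyadic interval of length $uv$.

The identity $\ell(x')=\ell(x)+\xi\cdot(x'-x)$ gives two facts.

**(B1)** A $(u,v)$-box meets $O((u'v')^{-d-1})$ of the $(uu',vv')$-boxes, and their union is covered by $O(1)$ of the $(u,v)$-boxes.

**(B2)** The rescaling
$$(x,t)\mapsto\Big(\frac{x-x_Q}u,\ \frac{t-\xi_\Xi\cdot(x-x_Q)-\min I}{uv}\Big)$$
turns the flags of a box into flags and divides vertical distances by $uv$. It takes $(uu',vv')$-boxes to $(u',v')$-boxes.

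Fix a smooth $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$. For planes $\ell_1,\dots,\ell_M$ and points $(x_1,t_1),\dots,(x_M,t_M)$ in a fixed bounded set, define
$$\mathcal I(w)=\frac1{wM^2}\sum_{j\le i}\chi\Big(\frac{t_i-\ell_j(x_i)}w\Big).$$
Let $P(\omega)$ be the largest fraction of the points in one dyadic cube of side $\omega$. Define $L(\omega)$ likewise for the parameters $(\xi_j,\beta_j)$.

**Lemma 2 (High-low inequality).** *For scales $\delta\le w\le1$,*
$$|\mathcal I(w)-\mathcal I(\delta)|\le C\log(2M)\sum_{\delta\le\omega\le1}\min\Big(1,\frac w\omega\Big)\,\omega^{-s_0}\sqrt{P(\omega)L(\omega)}.$$

*Proof.* Write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$. Suppose $|\mu|\le1$ and $\mu$ is supported on $1/\omega\le|\tau|\le2/\omega$. We claim that the matrix with entries $\int\mu(\tau)\mathbf e(\tau(t_i-\ell_j(x_i)))\,d\tau$ has operator norm at most $CM\omega^{-s_0}\sqrt{P(\omega)L(\omega)}$.

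The matrix sends a vector $f$ to the values $U(\xi_j,\beta_j)$, where
$$U(\xi,\beta)=\int\mu(\tau)S(-\tau\xi,\tau)\mathbf e(-\tau\beta)\,d\tau,\qquad S(\zeta)=\sum_if_i\,\mathbf e(\zeta\cdot(x_i,t_i)).$$
Plancherel in $\beta$ and the substitution $\xi\mapsto-\tau\xi$ give
$$\int_{[0,1]^d\times\mathbb R}|U|^2\le C\omega^d\int_{|\zeta|\le C/\omega}|S|^2\le C\omega^{-1}MP(\omega)|f|^2.$$
For the last step, majorize the indicator of the ball by a function whose Fourier transform is $O(\omega^{-d-1})$ and is supported within distance $\omega$ of $0$, and expand the square.

The functions $\omega^{|\alpha|}\partial^\alpha U$ obey the same bound, because differentiation only inserts bounded factors into $\mu$ and $f$. Sobolev's inequality on each cube of side $\omega$ now yields
$$\sum_j|U(\xi_j,\beta_j)|^2\le CML(\omega)\,\omega^{-d-1}\cdot\omega^{-1}MP(\omega)|f|^2.$$
This proves the claim.

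The kernel of $M^2(\mathcal I(w)-\mathcal I(\delta))$ has multiplier $\hat\chi(w\tau)-\hat\chi(\delta\tau)$. For $|\tau|\approx1/\omega$ this is $O(\min(1,w/\omega))$, and it is $O((\omega/\delta)^{s_0+1})$ when $\omega<\delta$. The frequencies $|\tau|\le1$ contribute operator norm $O(wM)$. So the kernel has norm at most $CM$ times the sum in the lemma.

Finally, repeated bisection splits $\{j\le i\}$ into $O(\log2M)$ families of rectangles, where the rectangles of one family have disjoint rows and disjoint columns. By Cauchy–Schwarz, the sum of the kernel over one family is at most $M$ times its norm. ∎

The next lemma will choose the box in which we apply this inequality. For a function $G$ of $z=(a,b)$, put
$$\Delta_\rho G(z)=\tfrac12\big[G(a+\rho,b)+G(a,b+\rho)\big]-G(a,b),$$
$$J_rG(z)=G(a+r,b)+G(a,b+r)-G(a,b)-G(a+r,b+r).$$

**Lemma 3 (Choice of scales).** *Let $G$ be Lipschitz on $\{a,b\ge0,\ a+b\le1\}$, with $G(0)=0$ and $G\ge c_0(a+b)$ for some $c_0>0$. Then there are arbitrarily small $z=(a,b)$ and $r>0$ such that*
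$$J_rG(z)<(r-\rho)_++\Delta_\rho G(z)\tag{1}$$
*for all $0\le\rho\le1-a-b$.*

*Proof.* Suppose not. Let $\mathcal G$ be the set of functions on the closed quadrant that vanish at $0$, obey the Lipschitz bound of $G$, and violate (1) for some $\rho\ge0$ at every $z$ and $r$. Write $\bar p=(p_1+p_2)/2$. Let $\Sigma$ be the set of $p\in\mathbb R^2$ with $\bar p\ge c_0/2$ such that some member of $\mathcal G$ is everywhere at least $p\cdot z$. The Lipschitz bound makes $\Sigma$ bounded.

A minorant of this kind gives $\Delta_\rho\ge c_0\rho/2-O(|z|)$, so it bounds the violating $\rho$ in terms of $z$ and $r$. Hence, among functions with such minorants, violations survive locally uniform limits. By Arzelà–Ascoli, $\Sigma$ is compact. A limit of $G(\lambda z)/\lambda$ as $\lambda\to0$ shows that $(c_0,c_0)\in\Sigma$.

Choose $p\in\Sigma$ to maximize $|p+(A,A)|$, and put $\nu=p+(A,A)$. For $A$ large, $\bar p\ge3c_0/4$ and $\nu$ has positive coordinates. Take $G^*\in\mathcal G$ with $E(z):=G^*(z)-p\cdot z\ge0$. We claim that for each $h$ in the quadrant,
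$$E(t\nu+h)\to0\quad\text{as }t\to\infty.\tag{2}$$

Put $y=t\nu+h$ and $\theta=c_0/4$, and let $L_0\ge\theta$ be a Lipschitz constant of $E$. We may assume that $\epsilon:=\theta E(y)/(3L_0)$ is positive. Minimize
$$\Phi(z,\sigma)=E(z)+\sqrt{\theta^2|z-\sigma y|^2+\epsilon^2}-\epsilon\sigma$$
over $z$ in the quadrant and $\sigma\in[0,1]$. We have $\Phi(0,0)=\epsilon$. Also $\Phi(z,1)\ge2\epsilon$, since $E(z)+\theta|z-y|\ge\theta E(y)/L_0$. So a minimizer $(z,\sigma)$ has $\sigma<1$. Let $-\eta$ be the $z$-gradient of the square root there. Then $|\eta|\le\theta$, and minimality in $\sigma$ gives $\eta\cdot y\ge\epsilon$.

Minimality in $z$ gives, for $k$ in the quadrant,
$$E(z+k)-E(z)\ge\max\big(-\theta|k|,\ \eta\cdot k-O(|k|^2)\big).$$
The functions $k\mapsto(G^*(z+\lambda k)-G^*(z))/\lambda$ therefore lie in $\mathcal G$ and have the common minorant $(p-(\theta,\theta))\cdot k$. A limit as $\lambda\to0$ shows that $p+\eta\in\Sigma$. By the choice of $p$ we get $\eta\cdot\nu\le-|\eta|^2/2$, so
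$$\epsilon\le\eta\cdot y\le-\frac{t|\eta|^2}2+|\eta||h|\le\frac{|h|^2}{2t}.$$
This proves (2).

It follows that $J_1G^*(t\nu)=J_1E(t\nu)\to0$. On the other hand, for every $\rho\ge0$,
$$(1-\rho)_++\Delta_\rho G^*(t\nu)\ge\min(1,\bar p)-E(t\nu).$$
For large $t$ this contradicts $G^*\in\mathcal G$. ∎

**Lemma 4 (Ordered incidences).** *Fix $s>s_0$. Along a sequence $\delta\to0$, suppose that $M\le\delta^{-O(1)}$ flags are listed in any order, and that every $(u,v)$-box with $uv\ge\delta$ contains at most $\delta^{-o(1)}(uv)^sM$ of them. Then their points and planes satisfy $\mathcal I(\delta)\ge\delta^{o(1)}$.*

*Proof.* Suppose that $\mathcal I(\delta)\le\delta^\kappa$ along a subsequence, with $\kappa>0$.

We first make the flags uniform. Use the grid of scales $1,\theta,\dots,\theta^T$, where $\theta\approx\delta^{1/T}$ and $T\to\infty$ sufficiently slowly. By pigeonholing, there are numbers $m(u,v)$ and $M_1=\delta^{o(1)}M$ flags with the following property: for every grid pair $(u,v)$, their boxes hold between $m(u,v)$ and $2m(u,v)$ of the original flags. Keep only these. Then repeatedly empty any grid box that holds fewer than $m(u,v)M_1/(2(T+1)^2M)$ remaining flags. There are at most $M/m(u,v)$ occupied boxes of each type, so at least $M_1/2$ flags remain.

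By (B1) and Arzelà–Ascoli, along a subsequence there is a Lipschitz function $F$ with $F(0)=0$ that describes the remaining flags. Namely, for $u=\delta^{a+o(1)}$ and $v=\delta^{b+o(1)}$, every $(u,v)$-box holds at most $\delta^{F(a,b)-o(1)}M$ of them. At grid scales, every occupied box holds $\delta^{F(a,b)+o(1)}M$. These estimates are uniform in $a$ and $b$.

The hypothesis gives $F\ge s(a+b)$ for $a+b\le1$. Apply Lemma 3 to $G=F-s_0(a+b)$ and write $J=J_rG(z)=J_rF(z)$. We choose $z=(a,b)$ and $r$ so small that $J+2F(z)<\kappa$ and $a+b+2r<1$.

Take grid scales $u,v,w$ with exponents tending to $a,b,r$. Rescale an occupied $(u,v)$-box by (B2). Let $M_*$ be its number of flags and $\mathcal I_*$ its incidence count. Then
$$\mathcal I_*(\delta/uv)\le(M/M_*)^2\,\mathcal I(\delta)\le\delta^{\kappa-2F(z)-o(1)}.$$
Apply Lemma 2 between the scales $\delta/uv$ and $Cw$. The term $\omega=\delta^\rho$ is at most $\delta^{(r-\rho)_++\Delta_\rho G(z)-o(1)}$. By (1) and compactness, there is $\kappa'>0$ with
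$$\mathcal I_*(Cw)\le\delta^{J+\kappa'}.\tag{3}$$

We now count these incidences directly. By (B1) and uniformity, the rescaled flags occupy
$$A_1\le\delta^{F(a,b)-F(a+r,b)-o(1)}\quad\text{and}\quad A_2\le\delta^{F(a,b)-F(a,b+r)-o(1)}$$
boxes of types $(w,1)$ and $(1,w)$ respectively. Consider triples $j\le k\le i$ in which $j,k$ share a $(1,w)$-box and $k,i$ share a $(w,1)$-box. At most $M_*/4$ indices $k$ have fewer than $M_*/(4A_2)$ choices of $j$. Likewise, at most $M_*/4$ have fewer than $M_*/(4A_1)$ choices of $i$. So there are at least $M_*^3/(32A_1A_2)$ triples.

Each triple has $|\ell_i(x_i)-\ell_j(x_i)|=O(w)$. Given $j$ and $i$, the flag $k$ lies in one of $O(1/w)$ boxes of type $(w,w)$. Each of these holds at most $\delta^{F(a+r,b+r)-F(a,b)-o(1)}M_*$ flags. The triples therefore give at least $w\,\delta^{J+o(1)}M_*^2$ distinct pairs $j\le i$. For $C$ large enough, this means $\mathcal I_*(Cw)\ge\delta^{J+o(1)}$, contradicting (3). ∎

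## 5 Balancing Every Hyperplane

To defeat every median, we want signed weights on the data for which no affine function is confidently right on more than half of the total weight. Random weights work against a hyperplane that has many points nearby, since it gets no credit for those points. The other hyperplanes must be balanced by linear constraints. However, constraints can force weights to vanish, and this exposes new hyperplanes. We control the cascade with a game.

Fix a scale $\delta\le1$ and a number $\Lambda\ge1$. Let $Y$ be a finite set. Let $Z\subset Y$ have at most $2^\Lambda$ elements, placed at points $(x_z,t_z)\in[0,1)^d\times\mathbb R$ that need not be distinct. Let $V$ be a subspace of $\mathbb R^Y$, with orthogonal projection $\Pi_V$. An element is *alive* if some vector of $V$ is nonzero there. For $S\subset Z$ and a plane $\ell$, put
$$m(S)=\#\{z\in S\text{ alive}:|t_z-\ell(x_z)|\le\delta\},\qquad e(S)=\Big\lceil\big|\Pi_V1_{\{z\in S:\,t_z>\ell(x_z)\}}\big|\Big\rceil.$$
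Over disjoint unions, $m$ is additive and $e$ is subadditive. If $S$ has $k$ alive elements, then $e(S)\le2\sqrt k$. We call $\ell$ *$\Lambda$-good* on $S$ if $m(S)\ge\Lambda e(S)$, and *$\Lambda$-bad* otherwise. To *cancel* $S$ is to replace $V$ by $V\cap1_S^\perp$.

**Definition 4 (Balancing game).** In each round, an adversary replaces $V$ by any subspace of $V$ and names a plane that is $\Lambda$-bad on $Z$. The player then cancels one subset of $Z$. The game ends when no plane is named. Let $R(\delta,\Lambda)$ be the least number such that, on every instance, the player can limit the game to that many rounds.

**Lemma 5 (A crude bound).** $R(\delta,\Lambda)\le C\Lambda^2\delta^{-d-1}$.

*Proof.* Take a net of $C\delta^{-d-1}$ planes that approximates every plane within $\delta/2$ on $[0,1]^d$. First cancel the set of points above each net plane. Now let $\ell$ be bad, and let $k$ count the alive points within vertical distance $\delta/2$ of its net plane. Then $k\le m(Z)<\Lambda e(Z)\le2\Lambda\sqrt k$, so $1\le k<4\Lambda^2$. Cancel one of these points. This happens at most $4\Lambda^2$ times for each net plane. ∎

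**Theorem 2 (Length of the game).** *Let $d\ge2$. If $\delta\to0$ and $\Lambda=\delta^{-o(1)}$, then $R(\delta,\Lambda)\le\delta^{-s_0-o(1)}$.*

*Proof.* Let $s$ be the supremum of $\limsup\log R(\delta,\Lambda)/\log(1/\delta)$ over all such sequences. It is finite by Lemma 5. By diagonalization, some sequence has $R(\delta,\Lambda)=\delta^{-s+o(1)}$. Along that sequence,
$$R(\delta',2\Lambda)\le\delta^{-o(1)}(\delta')^{-s}\quad\text{uniformly for }\delta\le\delta'\le1.\tag{4}$$
Indeed, pass to a subsequence on which $\log\delta'/\log\delta$ converges. Use the definition of $s$ if the limit is positive, and Lemma 5 if it is zero.

Suppose that $s>s_0$, so that $s>2$. We give a strategy that records flags, and show that a long game would contradict Lemma 4. Fix $\tau=(s-2)/(4d+8)$ and a scale $w=\delta^{\tau+o(1)}$.

*Setup.* Clipping the heights to $[-2,d+3]$ does not change the game. The points then lie in $H=O(w^{-d-1})$ dyadic cubes of side $w$, which we call *cells*. A *column* is a set $\{z\in Z:x_z\in Q\}$, where $Q$ is a dyadic cube of side at least $w$.

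All points start out *free*. The strategy will move some of them into disjoint *clusters*, each inside one cell. Write $Z_D$ for the set of free points of a cell $D$. The player begins by cancelling each $Z_D$, and cancels each cluster when it is created. So the indicators of all clusters and all $Z_D$ are orthogonal to $V$ at the start of each turn below.

The player also runs auxiliary games with parameter $2\Lambda$, using optimal strategies. In each of them, all moves made elsewhere count as the adversary shrinking $V$.

- For every $(u,v)$-box with $u\ge w$ and $uv\ge\delta$, there is a game on its column, restricted to its planes. By (B2) and (4), it lasts at most $\delta^{-o(1)}(uv/\delta)^s$ rounds.
- For a cluster formed in a cube of side $\omega\ge\delta$, the planes meeting that cube lie in $O(1)$ boxes of type $(\omega,1)$ over its base. There is one game on the cluster for each of these boxes. Together they last at most $\delta^{-o(1)}(\omega/\delta)^s$ rounds. All other planes have $e=0$ on the cluster.

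*One turn.* The adversary names a plane $\ell$. If $\ell$ is $2\Lambda$-bad on some cluster, the player answers in a game of that cluster, and the turn ends.

Otherwise, call a cell *eligible* if $\ell$ meets its closure and is $2\Lambda$-bad on every column over that cell. Let $k$ be the largest number of alive points in $Z_D$ over eligible cells $D$, with $k=0$ if there are none.

Partition $Z$ into the maximal $2\Lambda$-good columns, the clusters outside them, and the sets $Z_D$ outside them. Parts of the first two kinds have $e\le m/(2\Lambda)$. A part of the third kind has $e=0$ unless its cell is eligible. Hence $e(Z)\le m(Z)/(2\Lambda)+2H\sqrt k$. Since $m(Z)<\Lambda e(Z)$, we obtain
$$m(Z)<4\Lambda H\sqrt k.\tag{5}$$
In particular $k\ge1$. Choose an eligible cell $D$ that attains $k$.

The player now makes a *record*, say the $i$th. Set $\ell_i=\ell$ and $k_i=k$, and call $\lfloor\log_2k\rfloor$ the class of the record. Choose an alive $z_i=(x_i,t_i)\in Z_D$ that is within vertical distance $\delta$ of as few earlier planes of this class as possible. A point that is alive now was alive earlier. So (5) and averaging over the $k_i$ candidates bound the number of these planes by
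$$6\Lambda H\,i/\sqrt{k_i}.\tag{6}$$

The player then makes the following moves, one per round, ignoring the planes named in the meantime.

1. Answer $\ell$ in each box game whose box contains $(x_i,\ell_i)$. The answers are computed from $V$ at the start of the turn, when eligibility makes $\ell$ a legal move in all these games.
2. Cancel $\{z_i\}$.
3. If a dyadic cube of side $\omega\in[\delta,w]$ has just reached $\lceil(\omega/\delta)^s\rceil$ recorded points, take the largest such cube. Make its free points a cluster and cancel that cluster.

*Counting rounds.* Let $M'$ be the final number of records. Each flag lies in $O(\log^2(1/\delta))$ of our boxes. Each recorded point lies in $O(\log(1/\delta))$ of our cubes, so the sum of $(\omega/\delta)^s$ over all clusters is $O(M'\log(1/\delta))$. The whole game thus lasts at most $H+\delta^{-o(1)}M'$ rounds.

Some instance and adversary force $R(\delta,\Lambda)$ rounds. Since $(d+1)\tau<s$, that play has $M'\ge\delta^{-s+o(1)}$. The game of the $(1,1)$-box gives the matching upper bound.

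Within one cell the values $k_i$ strictly decrease. So at most half of the records have $k_i\le M'/(2H)$. There are at most $\Lambda+1$ classes. We may therefore keep $M=\delta^{-s+o(1)}$ records of a single class, all with $k_i>M'/(2H)$.

*The contradiction.* By (6) and the choice of $\tau$, the points $z_i$ and planes $\ell_i$ of these records satisfy
$$\mathcal I(\delta)\le\delta^{-1-o(1)}\big(M^{-1}+H^{3/2}M^{-1/2}\big)\le w.$$
By move 1, each $(u,v)$-box with $u\ge w$ and $uv\ge\delta$ holds at most $\delta^{-o(1)}(uv)^sM$ of the flags $(x_i,\ell_i)$. In particular $L(\omega)\le\delta^{-o(1)}\omega^s$ for $\delta\le\omega\le1$.

The same bound holds for $P(\omega)$. For $\omega\le w$ it follows from move 3, because only free points are recorded. For $\omega\ge w$ it follows from the $(\omega,1)$-boxes, because $|t_i-\ell_i(x_i)|\le(d+1)w$. Lemma 2 now gives
$$\mathcal I(Cw)\le w^{\min(1,\,s-s_0)-o(1)}.$$

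Moving each $z_i$ to $(x_i,\ell_i(x_i))$ changes vertical distances by $O(w)$. So for $C$ large enough, the flags themselves satisfy $\mathcal I(w)\le w^{\min(1,\,s-s_0)-o(1)}$. But they also satisfy the hypothesis of Lemma 4 at scale $w$. This contradiction shows that $s\le s_0$. ∎

## 6 Two Layer Capacity

Theorem 3 uses the game to match Theorem 1. Theorem 4 then passes to an arbitrary second layer, at the cost of one extra input dimension.

**Theorem 3 (Capacity of one sorted output).** *For $n\ge3$, as $\gamma\to0$,*
$$\mathrm{cap}_\gamma(\mathcal Q_n)=\gamma^{-(n+1)/2+o(1)}.$$

*Proof.* The lower bound is Theorem 1. For the upper bound, let $Z$ be a $\gamma$-shattered set of $N$ points. After halving $Z$ and $\gamma$, we may assume $Z\subset[0,1)^n$. The points are $2\gamma$-separated, so $N\le C\gamma^{-n}$. Put $d=n-1$, choose a scale $\delta\in[\gamma/4,\gamma/2]$, and let $\Lambda=C\log(1/\gamma)$ with $C$ large.

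Consider a nonconstant admissible $g$ that vanishes somewhere in $[0,1]^n$. Single out a coordinate $t$ whose coefficient $\alpha$ is largest in absolute value. Then $g=\alpha(t-\xi\cdot x-\beta)$, with $0<|\alpha|\le1$ and $(\xi,\beta)$ bounded. Subtracting an integer affine function of $x$ from all heights brings $(\xi,\beta)$ into $[0,1)^{d+1}$. So $O(1)$ balancing games on $Z$ account for all such $g$.

Start with $V=\mathbb R^Z$ and cancel $Z$. Then repeat the following until neither case applies.

- If some alive $z$ has $|\Pi_V1_{\{z\}}|^2<1/2$, cancel $\{z\}$.
- Otherwise, if some plane in one of the games is $\Lambda$-bad on $Z$, answer it optimally in that game.

By Theorem 2, the number $A$ of cancellations not of the first kind is at most $\gamma^{-(n+1)/2-o(1)}$. To count those of the first kind, consider the cancelled vectors $1_S$ that lowered the dimension of $V$. Their Gram determinant is a positive integer. It equals the product of the numbers $|\Pi_V1_S|^2$, each taken just before its cancellation. Cancellations of the first kind contribute factors below $1/2$, and the others contribute at most $N$. So there are at most $A\log_2N$ of the first kind.

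If the final $V$ is zero, then $N\le A(1+\log_2N)$ and we are done. Suppose it is not, and let $h$ be a standard Gaussian vector in $V$. Then $\sum_zh_z=0$, and each alive coordinate has variance at least $1/2$.

For $g$ as above, let $\sigma_z=\operatorname{sign}\alpha$ at points above its plane, and $\sigma_z=-\operatorname{sign}\alpha$ elsewhere. Let $T$ be the set of alive points within vertical distance $\delta$ of the plane, and put $m=|T|$. We claim that with positive probability, every such $g$ satisfies
$$\tfrac12\langle\sigma,h\rangle\le\sum_{z\in T}(\sigma_zh_z)_+.\tag{7}$$

The left side is a centered Gaussian with standard deviation at most $e(Z)$. If $e(Z)=0$, then (7) holds. Otherwise $m\ge\Lambda e(Z)\ge\Lambda$, and the left side exceeds $m/8$ with probability at most $\exp(-\Lambda^2/128)$. The right side is a $\sqrt m$-Lipschitz function of $h$ with mean at least $m/(2\sqrt\pi)>m/4$. By Gaussian concentration, it falls below $m/8$ with probability at most $\exp(-\Lambda/128)$. Each pair $(\sigma,T)$ is determined by three halfspaces, so there are only $(N+1)^{O(1)}$ pairs. A union bound proves the claim.

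Fix a nonzero $h$ satisfying (7), and choose labels with $y_zh_z=|h_z|$. If $y_zg(z)\ge\gamma$, then $z\notin T$ and $\sigma_z=y_z$. Since $\sum_z(\sigma_zh_z)_+=\frac12\|h\|_1+\frac12\langle\sigma,h\rangle$, inequality (7) gives
$$\sum_{z:\ y_zg(z)\ge\gamma}|h_z|\le\tfrac12\|h\|_1.\tag{8}$$
The remaining admissible functions have constant sign, and they satisfy (8) because $\sum_zh_z=0$.

Some median of admissible functions realizes $y$ with margin $\gamma$. At each point, more than half of those functions satisfy $y_zg(z)\ge\gamma$. Averaging (8) over them gives a contradiction. ∎

**Theorem 4 (Capacity of two layer networks).** *Let $n\ge2$ and $p>(n+2)/2$. For any $x_1,\dots,x_N\in[0,1]^n$ and independent uniform signs $y_i$,*
$$\mathbb E\sup_{f\in\mathcal N_n,\ |f(0)|\le1}\ \frac1N\sum_iy_if(x_i)\le C_pN^{-1/p}.$$
*Moreover, $c\gamma^{-(n+1)/2}\le\mathrm{cap}_\gamma(\mathcal N_n)\le C_p\gamma^{-p}$ for small $\gamma$.*

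*Proof.* Let $\mathcal Q^0=\{q\in\mathcal Q_n:q(0)=0\}$, a class bounded by $1$. Each $f-f(0)$ is a convex combination of members of $\mathcal Q^0$. The term $f(0)$ contributes at most $N^{-1/2}$, so it suffices to bound the expectation for $\mathcal Q^0$.

If $q\in\mathcal Q_n$, then $(x,t)\mapsto(q(x)-2t+1)/3$ belongs to $\mathcal Q_{n+1}$. Lifting each point with level $r\in[-1,1]$ to height $t=(r+1)/2$ shows that
$$\mathrm{fat}_\epsilon(\mathcal Q^0)\le\mathrm{cap}_{\epsilon/3}(\mathcal Q_{n+1}).$$
By Theorem 3 and Lemma 1, the logarithm of the empirical $L_2$ covering number of $\mathcal Q^0$ at radius $\epsilon$ is at most $C_p\epsilon^{-p}$. Dudley's entropy integral then bounds the expectation by
$$4\alpha+C_pN^{-1/2}\int_\alpha^1\epsilon^{-p/2}\,d\epsilon$$
for every $0<\alpha\le1$. Since $p>2$, taking $\alpha=N^{-1/p}$ proves the first assertion.

If the points are $\gamma$-shattered with $\gamma\le1$, every labeling has a realization with $|f(0)|\le1$. For a constant labeling use $\pm1$. For any other labeling, $f$ vanishes somewhere in the cube. So the expectation is at least $\gamma$, which gives the upper bound on capacity. The lower bound is Theorem 1. ∎

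For a function $f$ on $[0,1]^n$, let $K_f(\epsilon)$ be the infimum of the certificates of two layer FullSort networks that are uniformly within $\epsilon$ of $f$. Theorem 4 implies the following.

**Corollary 1 (No finite certificate suffices).** *For every $n\ge3$ there is a $1$-Lipschitz function $f$ on $[0,1]^n$ with*
$$\limsup_{\epsilon\to0}\frac{\log K_f(\epsilon)}{\log(1/\epsilon)}\ge\frac{n-2}{n+2}.$$
*On the other hand, every $1$-Lipschitz $f$ has $K_f(\epsilon)\le2n/\epsilon$.*

*Proof.* Fix a subcube $Q$ and $p\in((n+2)/2,n)$. For small $\epsilon$, pack $Q$ with at least $c_Q\epsilon^{-n}$ disjoint open $L_\infty$ balls of radius $2\epsilon$, with centers $x_i$. Consider the $1$-Lipschitz functions
$$f_y(x)=\sum_iy_i\,(2\epsilon-\|x-x_i\|_\infty)_+.$$
If each $f_y$ is within $\epsilon$ on $Q$ of a network with certificate at most $K$, then $\mathcal N_n$ shatters the centers with margin $\epsilon/K$. By Theorem 4, some $f_y$ therefore needs a certificate of at least $c_{Q,p}\,\epsilon^{1-n/p}$.

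Do this in disjoint subcubes $Q_k$, with $p_k\downarrow(n+2)/2$ and with $\epsilon_k\to0$ fast enough to absorb the constants. The chosen functions have disjoint supports, so their sum is $1$-Lipschitz. It has the stated property because $n/p_k-1\to(n-2)/(n+2)$.

The upper bound is the classical Moreau regularization. The function $\max_{y\in[0,1]^n}[f(y)-|x-y|^2/(2\epsilon)]$ is within $\epsilon/2$ of $f$, and it equals
$$\max_y\Big[f(y)+\frac{2x\cdot y-|y|^2}{2\epsilon}\Big]-\max_y\frac{2x\cdot y-|y|^2}{2\epsilon}.$$
Restrict $y$ to a fine finite net. All the slopes have $L_1$ norm at most $n/\epsilon$. One sort computes both maxima if a large bias separates the two lists, as in [1]. The resulting certificate is at most $2n/\epsilon$. ∎

## 7 Conclusions

In every dimension $n\ge3$, and at unlimited width, we have shown that

1. One sorted output has certified capacity exponent exactly $(n+1)/2$.
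2. Two layer FullSort networks have exponent at most $(n+2)/2$, against $n$ for three layers.
3. Their certificates must grow polynomially with the accuracy. The worst-case exponent lies between $(n-2)/(n+2)$ and $1$, so it tends to $1$ as the dimension grows.

The upper bounds on capacity use only that the network is a convex combination of sorted outputs. They therefore hold for two layer GroupSort networks of every group size.

Several questions remain open. We have not closed the gap of $1/2$ in the exponent for an arbitrary second layer. In the plane, where the spiral experiments of [1] take place, Theorem 4 gives no saving, and we do not know whether some finite certificate suffices there. Finally, our $o(1)$ terms come from compactness, so the bounds are asymptotic and give no numerical estimate for a particular dataset.
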